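# Second-Order Dynamic Regret of Adversarial Linear Mixture MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the dynamic regret of episodic linear mixture MDPs with an unknown transition kernel and adversarial full-information rewards. Let $d$ be the feature dimension, $H$ the horizon, $K$ the number of episodes, $A$ the number of actions and $P_T$ the path length of the compared policies, and put $D=d^2+(1+P_T)\log A$. Existing guarantees grow at least as fast as $\sqrt K$ on every instance. We give an algorithm that does not know $P_T$ and has dynamic regret $\widetilde{\mathcal O}(\sqrt{HD\,\mathcal V_T}+H^2D)$, independently of the number of states. Here $\mathcal V_T\le H^2K$ is the cumulative mean squared difference between the returns of the learner and the comparator in coupled runs. The regret is therefore $\widetilde{\mathcal O}(\sqrt{H^3DK})$ in the worst case. It is $\widetilde{\mathcal O}(H^3D/\Delta)$, with no polynomial factor in $K$, when the compared policies have gap $\Delta$. A new lower bound shows that both rates are optimal up to logarithms when $A\ge 2^d$. The algorithm takes time exponential in $H$, so we also give a Markov version that solves polynomially many convex programs and loses factors of $H$ only on the term $(1+P_T)\log A$.

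## 1 Introduction

In reinforcement learning (RL), a learner collects rewards by acting in an unknown environment, usually modeled as a Markov decision process (MDP). In applications the rewards may change arbitrarily and the state space may be huge. Adversarial MDPs [3] model the first feature, and linear mixture MDPs [4, 5] the second. For their combination, Cai et al. [6] and He et al. [7] bounded the regret against the best fixed policy.

When rewards drift, a fixed policy is a weak benchmark. The *dynamic regret* instead compares the learner's policies $\pi_k$ with an arbitrary sequence $\pi^c_1,\dots,\pi^c_K$:

$$\text{D-Regret}(K)=\sum_{k=1}^K\Big(V^{\pi_k^c}_{k,1}(s_1)-V^{\pi_k}_{k,1}(s_1)\Big).\tag{1}$$

Li, Zhao and Zhou [1, Theorem 3] bounded (1), up to logarithms, by

$$\sqrt{dH^4K+d^2H^3K}+\sqrt{H^4(K+P_T)(1+P_T)}\tag{2}$$

when $P_T$ is known. For unknown $P_T$ they pay an additional $HS_T$, where $S_T$ counts the switches of the best base-learner. The same authors [2] later obtained $d\sqrt{H^3K}+\sqrt{HK(H+\bar P_T)}$ without prior knowledge, where $\bar P_T\le HP_T$ is a path length of occupancy measures. That result, the best we know of, applies when the number of states is polynomial in $KH$. All of these bounds pay $\sqrt K$, even if the environment changes twice and has an obvious best policy in between.

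This paper replaces $H^2K$ by a quantity $\mathcal V_T$ that grows only when the learner and the comparator act differently *and* earn different returns. Theorem 1 gives

$$\text{D-Regret}(K)\le\widetilde{\mathcal O}\big(\sqrt{HD\,\mathcal V_T}+H^2D\big),\qquad D=d^2+(1+P_T)\log A,$$

without knowledge of $P_T$ or $\mathcal V_T$. This has four consequences.

1. The worst-case regret is $\widetilde{\mathcal O}(\sqrt{H^3DK})$ for all $d,H,K$. Compared with (2), this saves $\sqrt H$ in the path-length term and removes $\sqrt{dH^4K}$. No $S_T$ appears.
2. If the compared policies have gap $\Delta$, the same algorithm has regret $\widetilde{\mathcal O}(H^3D/\Delta)$, and it tolerates corrupted rewards. It also has a small-loss bound. To our knowledge, these are the first such dynamic regret bounds for this model.
3. The worst-case and gap-dependent rates match our lower bound (Theorem 2) jointly in all parameters when $A\ge2^d$.
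4. On finite state spaces, adding a few base-learners preserves these guarantees and attains the rate of [2] as well (Theorem 4).

There are two main technical obstacles.

- **Comparator-weighted second moments.** A second-order learner at each state leaves a sum of $H$ squared advantages along the comparator's trajectory, which can far exceed the squared difference of returns. We instead construct one bounded surrogate reward for the whole trajectory, whose second moment is controlled by $\mathcal V_T$.
- **The cost of optimism.** The usual analysis charges a bonus in every episode, which alone costs $\sqrt K$. Our surrogate cancels all estimation error incurred before the learner and the comparator separate. Likelihood-based confidence sets control the remainder for all value functions at once.

**Notations.** We write $[n]=\{1,\dots,n\}$, $T=KH$ and $\mathrm{Hel}^2(p,q)=\sum_s(\sqrt{p(s)}-\sqrt{q(s)})^2$. The symbol $\widetilde{\mathcal O}$ hides polylogarithmic factors in $d,H,K,1/\delta$ and the norm bound $B$. It hides no dependence on the numbers of states or actions.

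## 2 Related Work

**RL with adversarial rewards.** The two standard approaches are local policy updates [3, 6] and optimization over occupancy measures [9, 10]. Recent work has sharpened the horizon dependence of the former [11, 12]. In particular, Schlisselberg et al. [11] prove static regret $\mathcal O(\sqrt{H^3K\log A})$ for known transitions, with a matching lower bound on a tree. Our first hard instance is a switching, gap-dependent version of such a tree.

**RL with linear function approximation.** For linear mixture MDPs with fixed rewards, minimax [5, 13] and variance-dependent [14] bounds are known. He et al. [8] prove a gap-dependent upper bound $\widetilde{\mathcal O}(d^2H^5/\Delta)$ and a lower bound $\Omega(dH/\Delta)$. See [15] for recent gap-dependent results on linear MDPs. Our confidence sets follow optimistic maximum likelihood [16], which Wang et al. [17] showed to yield variance-dependent bounds. Our analysis of these sets uses uncertainty weights in the spirit of [13].

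**Adaptive regret bounds.** For prediction with expert advice, Gaillard et al. [18] proved a bound in terms of squared excess losses and derived small-loss and gap-dependent bounds from it. Theorem 1 is an analogue for dynamic regret in unknown MDPs, and our meta-algorithm is a variant of their ML-Prod. Centering the base-learners at the combined prediction is an idea of MetaGrad [19]. Gap-dependent bounds for switching experts appear in [20], and the self-bounding treatment of corruption in [21]. For *static* regret in *tabular* MDPs with unknown transitions, simultaneous adversarial and stochastic guarantees are given in [22, 23].

**Dynamic regret.** Fei et al. [24] and Zhao et al. [25] treat tabular MDPs. The closest works are [1, 2]. We take from [1] the use of fixed share [26] to telescope under a changing comparator.

## 3 Problem Setup

The state space $\mathcal S$ is finite or countable, and the action set $\mathcal A$ has size $A\ge2$. Before episode $k$, the environment picks rewards $r_{k,h}:\mathcal S\times\mathcal A\to[0,1]$, $h\in[H]$, possibly depending on earlier episodes. The learner runs a policy for $H$ stages under unknown kernels $\mathbb P_h$. It observes its trajectory $(s_{k,1},a_{k,1},\dots,s_{k,H+1})$ and then the whole function $r_k$.

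Every episode starts at the same state $s_1$. The setup of [1] lets the environment choose initial states, but any bound free of $|\mathcal S|$ needs some restriction. Suppose $H=1$, $A=2$, and each episode starts at a new state where one uniformly random action pays 1. Then a single policy earns $K$, while every learner earns $K/2$ in expectation.

**Linear Mixture MDPs.** We use the standard normalization.

**Definition 1.** There are a known map $\phi(s'\mid s,a)\in\mathbb R^d$, a known $B$, and unknown $\theta_h^*$ with $\|\theta^*_h\|_2\le B$, such that $\mathbb P_h(s'\mid s,a)=\langle\phi(s'\mid s,a),\theta_h^*\rangle$. For every $f:\mathcal S\to[0,1]$, the vector $\phi_f(s,a)=\sum_{s'}\phi(s'\mid s,a)f(s')$ has norm at most 1.

Write $\mathbb P_\theta=\langle\phi,\theta\rangle$. Let $\Theta$ be the compact convex set of those $\theta$ with $\|\theta\|_2\le B$ for which $\mathbb P_\theta$ is a transition kernel.

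**Histories.** A *node* is a history $x=(s_1,a_1,\dots,s_h)$, and the root is $o=(s_1)$. A trajectory $\tau$ is a node with $h=H+1$, and $x_h$ denotes its prefix ending at $s_h$. A policy maps nodes to distributions over actions. We write $\mathbb P^\pi$ and $\mathbb E_\pi$ for the law and expectation of its trajectory. Conditioning on a node or node-action pair $y$ means starting the run from $y$. The normalized return is $R_k(\tau)=\frac1H\sum_hr_{k,h}(s_h,a_h)\in[0,1]$, so $V^\pi_{k,1}(s_1)=H\,\mathbb E_\pi R_k$.

**Dynamic Regret.** The compared policies are Markov, and $q^c_{k,h}$ is the law of $(s_h,a_h)$ under $\pi^c_k$. Define

$$P_T=\sum_{k\ge2}\sum_h\max_s\|\pi^c_{k,h}(\cdot\mid s)-\pi^c_{k-1,h}(\cdot\mid s)\|_1,$$

$$\Lambda_T=\sum_{k\ge2}\|\mathbb P^{\pi^c_k}-\mathbb P^{\pi^c_{k-1}}\|_1,\qquad \bar P_T=\sum_{k\ge2}\sum_h\|q^c_{k,h}-q^c_{k-1,h}\|_1 .$$

Changing a policy one stage at a time gives $\Lambda_T\le P_T$. Taking marginals gives $\bar P_T\le H\Lambda_T$.

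**Excess Returns.** Draw a *table* that assigns to each node-action pair an independent successor state from the true kernel. Run $\pi_k$ and a policy $\pi$ on this table, with independent action draws, to obtain trajectories $\tau$ and $\tau'$. They coincide until their actions first differ, and they use disjoint table entries afterwards. Set

$$v_k(\pi)=\mathbb E\big[(R_k(\tau')-R_k(\tau))^2\big],\qquad \mathcal V_T=H^2\sum_{k=1}^Kv_k(\pi^c_k).$$

Let $M_T$ be the sum over $k$ of $\Pr(\tau\ne\tau')$ for $\pi=\pi^c_k$. This is the expected number of episodes with a disagreement, and

$$\mathcal V_T\le H^2M_T\le H^2K.\tag{3}$$

The coupling is used only in the analysis.

## 4 Second-Order Dynamic Regret with Unknown $P_T$

Algorithm 1 has a policy improvement phase (Section 4.1) and a policy evaluation phase (Section 4.2). Its parameters are

$$N=\lceil\tfrac12\log_2K\rceil+1,\qquad \eta_i=2^{-i-1}\quad(i\in[N]),\qquad\gamma=1/(T+1).$$

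> **Algorithm 1: PO-Excess**
>
> Initialize uniform base policies $\pi^i_1$, weights $W_{1,i}=1/N$, and sets $\mathcal C_{1,h}=\Theta$. For $k=1,\dots,K$:
>
> 1. Draw $i$ with probability $p_{k,i}\propto\eta_iW_{k,i}$ and run $\pi^i_k$.
> 2. Observe $r_k$ and form the surrogate $g_k$ by (5).
> 3. Update the base policies by (7)–(8) and the weights by (9).
> 4. Compute the sets $\mathcal C_{k+1,h}$ by (10).

For a node $x$ of stage $h$, let $\rho_k(x)=\sum_ip_{k,i}\prod_{j<h}\pi^i_k(a_j\mid x_j)$. Step 1 is equivalent to running $\pi_k(a\mid x)=\rho_k(x,a,s')/\rho_k(x)$, a ratio that does not depend on $s'$. Thus $\mathbb P^{\pi_k}=\sum_ip_{k,i}\mathbb P^{\pi_k^i}$ and $\rho_k(x)=\prod_{j<h}\pi_k(a_j\mid x_j)$.

### 4.1 Policy Improvement Phase

In this subsection we assume $\theta^*_h\in\mathcal C_{k,h}\subseteq\Theta$ for all $k,h$. For a stage-$h$ node $x$ ending at $s$, the optimistic backup of a bounded function $F$ is

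$$[\bar{\mathbb P}_kF](x,a)=\max_{\theta\in\mathcal C_{k,h}}\sum_{s'}\mathbb P_\theta(s'\mid s,a)F(x,a,s').$$

The optimistic evaluation $U=U_k^\pi[f]$ of a trajectory function $f$ under a policy $\pi$ is

$$U(\tau)=f(\tau),\qquad U(x,a)=[\bar{\mathbb P}_kU](x,a),\qquad U(x)=\sum_a\pi(a\mid x)U(x,a).\tag{4}$$

Let $Q_k(x,a)$ and $V_k(x)$ be the values of $U_k^{\pi_k}[R_k]$. They include the rewards already collected and lie in $[0,1]$.

**The surrogate.** We compare the return of a trajectory with the learner's value at each place where the learner would leave it:

$$g_k(\tau)=\sum_{h=1}^H\rho_k(x_h)\sum_{b\ne a_h}\pi_k(b\mid x_h)\big(R_k(\tau)-Q_k(x_h,b)\big).\tag{5}$$

The coefficients sum to $1-\rho_k(\tau)$, so $|g_k|\le1$. Substituting $\sum_{b\ne a}\pi_k(b\mid x)Q_k(x,b)=V_k(x)-\pi_k(a\mid x)Q_k(x,a)$ gives

$$g_k(\tau)=R_k(\tau)-V_k(o)+\sum_{h=1}^H\rho_k(x_{h+1})\big(Q_k(x_h,a_h)-V_k(x_{h+1})\big).\tag{6}$$

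The quantity $R_k-g_k$ is the tree-backup return of Precup et al. [27], computed with optimistic values.

In the coupling of $\pi_k$ with $\pi$, let $Y$ be the learner's node-action pair at the first disagreement. The optimism remaining at that point is

$$\xi_k(\pi)=\mathbb E\Big[\mathbf 1\{\tau\ne\tau'\}\big(Q_k(Y)-\mathbb E_{\pi_k}[R_k\mid Y]\big)\Big]\ge0.$$

**Lemma 1.** *For every policy $\pi$:*

- *(a) $\mathbb E_\pi R_k-\mathbb E_{\pi_k}R_k=\mathbb E_\pi g_k+\xi_k(\pi)$;*
- *(b) $\mathbb E_\pi g_k^2\le2v_k(\pi)+2\xi_k(\pi)$;*
- *(c) $v_k(\pi_k)\le2v_k(\pi)$.*

**The base-learners.** Base-learner $i$ computes soft values $u=u^i_k$ by

$$u(\tau)=\log(1+\eta_ig_k(\tau)),\quad u(x,a)=[\bar{\mathbb P}_ku](x,a),\quad u(x)=\log\sum_a\pi^i_k(a\mid x)e^{u(x,a)},\tag{7}$$

and updates

$$\pi^i_{k+1}(a\mid x)=(1-\gamma)\,\pi^i_k(a\mid x)\,e^{u(x,a)-u(x)}+\gamma/A.\tag{8}$$

This is the dilated-entropy recursion [28], with optimism and fixed share added.

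**The meta-algorithm.** Let $G^i_k=(e^{u^i_k(o)}-1)/\eta_i\in[-1,1]$, and set

$$m_k=\max\Big\{0,\sum_ip_{k,i}G^i_k\Big\},\qquad W_{k+1,i}=W_{k,i}\big(1+\eta_i(G^i_k-m_k)\big).\tag{9}$$

**Lemma 2.** *For all $i$ and $k$, $G^i_k\le U_k^{\pi^i_k}[g_k](o)$. Let $\Xi_0=H(1+\Lambda_T)\log(A/\gamma)+1+\log N$. Then for every $i$,*

$$\sum_k\mathbb E_{\pi^c_k}g_k\le\eta_i\sum_k\mathbb E_{\pi^c_k}g_k^2+\frac{\Xi_0}{\eta_i}+2\sum_km_k .$$

The proofs are in Appendices B.1 and B.2.

**Remark 1.** With a known kernel, $\xi_k=m_k=0$, and Lemmas 1 and 2 already give the second-order bound. These two terms carry the entire cost of not knowing the kernel.

### 4.2 Policy Evaluation Phase

Let $\ell_{k,h}(\theta)=\sum_{j<k}\log\mathbb P_\theta(s_{j,h+1}\mid s_{j,h},a_{j,h})$ and $\beta=2d\log(1+4BdK^2)+2\log(H/\delta)+3$. For $k\ge2$ define

$$\mathcal C_{k,h}=\Big\{\theta\in\mathcal C_{k-1,h}:\ \ell_{k,h}(\theta)\ge\max_{\theta'\in\mathcal C_{k-1,h}}\ell_{k,h}(\theta')-\beta\Big\}.\tag{10}$$

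These sets are nonempty, compact, convex and nested.

For the analysis, fix $k,h,s,a$. For $f:\mathcal S\to[0,1]$, let $w(f)=\max_{\theta\in\mathcal C_{k,h}}|\langle\phi_f(s,a),\theta-\theta_h^*\rangle|$, and let $\sigma^2(f)$ be the variance of $f$ under $\mathbb P_h(\cdot\mid s,a)$. Define

$$I_{k,h}(s,a)=\sup_f\frac{w(f)^2}{\sigma^2(f)+w(f)+1/T}\in[0,1],\qquad I_k(\tau)=\sum_hI_{k,h}(s_h,a_h),\qquad\mathcal I_k=\mathbb E_{\pi_k}I_k .$$

Because of the supremum, one quantity controls the value functions of all base-learners.

**Lemma 3.** *With probability at least $1-2\delta$, the following event $\mathcal E$ holds: $\theta^*_h\in\mathcal C_{k,h}$ for all $k,h$, and*

$$\sum_k\mathcal I_k\le\bar{\mathcal I}:=69\,H\beta d\log(1+4B^2KT)=\widetilde{\mathcal O}(d^2H).$$

**Lemma 4.** *Let $f$ be a trajectory function with values in $[0,1]$, and let $y$ be the root or a node-action pair. On $\mathcal E$, for every policy $\pi$ and every $\lambda\in(0,\frac12]$,*

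$$0\le U^\pi_k[f](y)-\mathbb E_\pi[f\mid y]\le\lambda\operatorname{Var}_\pi(f\mid y)+\frac2\lambda\mathbb E_\pi[I_k\mid y]+\frac1K .$$

We apply Lemma 4 to $R_k$ from the first disagreement, and to $g_k$ from the root.

**Lemma 5.** *On $\mathcal E$, for every policy $\pi$ and every $\lambda\in(0,\frac12]$,*

$$\xi_k(\pi)\le\lambda v_k(\pi)+\frac{2\mathcal I_k}\lambda+\frac1K,\qquad m_k\le2\lambda v_k(\pi)+\frac{4\mathcal I_k}\lambda+\frac2K .$$

The proofs are in Appendices B.3–B.5.

### 4.3 Regret Guarantee: Upper and Lower Bounds

**Theorem 1.** *Let $\Xi=\Xi_0+11\bar{\mathcal I}$. With probability at least $1-2\delta$, simultaneously for all sequences of compared policies, Algorithm 1 satisfies*

$$\text{D-Regret}(K)\le9\sqrt{\Xi\,\mathcal V_T}+9H\Xi=\widetilde{\mathcal O}\big(\sqrt{HD\,\mathcal V_T}+H^2D\big),$$

*where $D=d^2+(1+P_T)\log A$. The path length $P_T$ may be replaced by $\Lambda_T$.*

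The proof is in Appendix B.6. Although $\mathcal V_T$ depends on the learner, it can be eliminated in favor of quantities that depend only on the problem.

**Definition 2.** Let $\bar Q^*_k$ be the optimal action-value function for the conditional mean of $r_k$ given the earlier episodes. The compared policies have *gap* $\Delta$ if each $\pi_k^c$ is deterministic, is determined by the earlier episodes, and satisfies

$$\bar Q^*_{k,h}(s,a)\le\bar Q^*_{k,h}(s,\pi^c_{k,h}(s))-\Delta\qquad\text{for all }a\ne\pi^c_{k,h}(s)$$

at every $(h,s)$ that it reaches with positive probability.

The mean rewards may change in every episode, and nothing is required at other states.

**Corollary 1.** *Algorithm 1 has the following guarantees, the first two with probability at least $1-2\delta$.*

1. *(Worst case.) $\text{D-Regret}(K)\le\widetilde{\mathcal O}(\sqrt{H^3DK})$.*
2. *(Small loss.) Let $G_T=\sum_kV^{\pi^c_k}_{k,1}(s_1)$ and $L_T=\min\{G_T,T-G_T\}$. Then $\text{D-Regret}(K)\le\widetilde{\mathcal O}(H\sqrt{DL_T}+H^2D)$.*
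3. *(Gap and corruption.) Suppose the compared policies have gap $\Delta$ for rewards $r'_k$ with $\sum_{k,h}\|r_{k,h}-r'_{k,h}\|_\infty\le C$. Take $\delta=1/(2T)$, and if $P_T$ is random, replace it by a deterministic upper bound. Then*

$$\mathbb E[\text{D-Regret}(K)]\le\widetilde{\mathcal O}\Bigg(\frac{H^3D}\Delta+\sqrt{\frac{H^3DC}\Delta}\Bigg).$$

The proof is in Appendix B.7.

**Remark 2 (improving the stationary case).** For fixed rewards and a fixed comparator, part 3 gives $\widetilde{\mathcal O}(H^3(d^2+\log A)/\Delta)$. When $\log A\le d^2$, this improves the bound of [8] by $H^2$. Unlike [8], we need the optimal action to be unique at the states visited by the comparator.

**Remark 3 (recovering the finite-state case).** For small state spaces, the path-length term of [2] can be smaller than that of part 1. Appendix A obtains both with one algorithm.

We now turn to the lower bound, proved in Appendix B.8.

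**Theorem 2.** *Let $H\ge6$, $B\ge2$, $\Gamma\ge0$ and $0<\Delta\le H/48$, and put $D'=\min\{d,\log_2A\}^2+(1+\Gamma)\log A$. For every algorithm, there are a finite linear mixture MDP, rewards independent across episodes, and compared policies with $P_T\le\Gamma$ and gap $\min\{\Delta,\frac12\}$, such that*

$$\mathbb E[\text{D-Regret}(K)]\ge c\min\{K\Delta,\ H^3D'/\Delta\},$$

*where $c>0$ is a universal constant.*

With $P_T=\Gamma$, the quantities $D'$ and $D$ have the same order if $A\ge2^d$ or $(1+\Gamma)\log A\ge d^2$. In either case our bounds are tight up to logarithms in three senses.

- **Gap-dependent rate.** For $\Delta\le\min\{\frac12,\frac H{48}\}$ and $K\ge H^3D/\Delta^2$, the minimax dynamic regret is $\widetilde\Theta(H^3D/\Delta)$.
- **Worst-case rate.** Taking $\Delta=\min\{H/48,\sqrt{H^3D'/K}\}$ shows that the minimax rate over arbitrary state spaces is $\widetilde\Theta(\min\{HK,\sqrt{H^3DK}\})$. Its path-length term exceeds that of the lower bound in [1] by a factor $H$.
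- **Second-order rate.** For $HD\le K'\le K$, use the worst-case instance for $K'$ episodes and zero rewards afterwards. Then $\mathcal V_T\le H^2K'$, while the regret is $\Omega(\sqrt{HD\cdot H^2K'})$.

## 5 Towards Efficient Algorithms with Markov Policies

Algorithm 1 works on the tree of histories, so a direct implementation takes time exponential in $H$. We now give a Markov algorithm whose bound replaces $K$ by $M_T$.

When $\pi_k$ is Markov, the advantage $\alpha_{k,h}(s,a)=Q_k(x,a)-V_k(x)$ depends on $x$ only through its stage $h$ and last state $s$. It is computed by one backward pass over the states.

> **Algorithm 2: PO-Excess-Markov**
>
> Initialize $W_{1,h}(s,i,a)=1/(NA)$. In episode $k$, run
> $$\pi_{k,h}(a\mid s)\propto\sum_i\eta_iW_{k,h}(s,i,a).$$
> Then compute $\alpha_k$ using the sets (10), and update
> $$W_{k+1,h}(s,i,a)=W_{k,h}(s,i,a)\big(1+\eta_i\alpha_{k,h}(s,a)\big)+\frac1{NAK}.$$

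With $S$ states, an episode requires $\mathcal O(HSA)$ convex programs in $d$ variables.

**Theorem 3.** *With probability at least $1-2\delta$, simultaneously for all sequences of compared policies, Algorithm 2 satisfies*

$$\text{D-Regret}(K)\le\widetilde{\mathcal O}\Big(\sqrt{H^3\big(d^2+(H+\bar P_T)\log A\big)M_T}+H^2D\Big).$$

*Consequently, parts 1 and 3 of Corollary 1 hold with $D$ replaced by $d^2+H(1+P_T)\log A$.*

The proof is in Appendix B.9. There are two regimes.

- **Small $P_T$.** If $H(1+P_T)\log A\le d^2$, Algorithm 2 has the same worst-case and gap-dependent rates as Algorithm 1.
- **Large $P_T$.** Otherwise it loses at most $\sqrt H$ in the worst case and $H$ under a gap. Up to logarithms, it is still never worse than (2), and it does not need $P_T$.

## 6 Conclusion and Future Work

We have shown that the dynamic regret of adversarial linear mixture MDPs can be bounded through squared excess returns. One algorithm, without prior knowledge, attains the optimal worst-case rate and the optimal gap-dependent rate, under the conditions stated after Theorem 2.

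Two questions remain. We do not know whether Theorem 1 is attainable in polynomial time. Also, our lower bound matches the $d^2$ term only with exponentially many actions, and the gap-dependent rate may be smaller for few actions.

## A Recovering the Finite-State Case

Let $|\mathcal S|=S<\infty$. We add to Algorithm 1 occupancy-measure learners of the kind used in [2, 10].

Let $\mathcal Q_k$ be the set of occupancy vectors $q=(q_h(s,a))$ generated by a Markov policy and a kernel whose row $(h,s,a)$ is $\mathbb P_{\theta}(\cdot\mid s,a)$ for some $\theta=\theta_{h,s,a}\in\mathcal C_{k,h}$. This set is compact. It is convex because the flow constraints are linear in $q_h(s,a)$ and $q_h(s,a)\theta_{h,s,a}$. On $\mathcal E$ it contains $q^c_k$.

Write $\mathrm{KL}(q\|z)=\sum(q\log(q/z)-q+z)$. For $j\in[N]$, learner $N+j$ starts from $z_1\equiv1/(SA)$ and computes

$$q_k=\arg\min_{q\in\mathcal Q_k}\mathrm{KL}(q\|z_k),\qquad z_{k+1}=q_ke^{\eta_jr_k}+\frac1{SAT}.$$

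It proposes a policy $\pi^{N+j}_k$ that generates $q_k$. In the meta-algorithm it has step size $\eta_N$ and gain $G_k^{N+j}=U_k^{\pi_k^{N+j}}[g_k](o)$. All $2N$ initial weights equal $1/(2N)$.

**Theorem 4.** *On $\mathcal E$, the extended algorithm satisfies Theorem 1 with $\log N$ replaced by $\log 2N$. It also satisfies*

$$\text{D-Regret}(K)\le\widetilde{\mathcal O}\Big(d\sqrt{H^3K}+\sqrt{HK(H+\bar P_T)\log(SA)}\Big).$$

*Proof.* The added learners satisfy $|G_k^i|\le1$ and $G^i_k\le U_k^{\pi^i_k}[g_k](o)$. The proofs of (12) below and of Lemma 5 use nothing else about them, which gives the first claim.

For the second claim, fix $j$ and write $\eta=\eta_j$. The Pythagorean inequality for KL projections gives $\mathrm{KL}(q^c_k\|q_k)\le\mathrm{KL}(q^c_k\|z_k)$. Since $e^t\le1+t+t^2$ on $[0,1]$,

$$\mathrm{KL}(q^c_k\|z_{k+1})-\mathrm{KL}(q^c_k\|q_k)\le-\eta\langle q^c_k-q_k,r_k\rangle+\eta^2H+1/K.$$

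With $\Psi_k=\log(4/z_k)\in[0,\log(4SAT)]$, these inequalities yield

$$\eta\langle q^c_k-q_k,r_k\rangle\le\langle q^c_k,\Psi_k-\Psi_{k+1}\rangle+\|z_k\|_1-\|z_{k+1}\|_1+\eta^2H+1/K .$$

Sum over $k$, apply Lemma 6 at each stage, and use $\|z_1\|_1=H$:

$$\frac1H\sum_k\langle q^c_k-q_k,r_k\rangle\le\eta K+\frac{3(1+\bar P_T/H)\log(4SAT)}\eta .\tag{11}$$

Under the kernel that generates $q_k$, each term of the sum in (6) has nonnegative conditional mean. Also, $G_k^{N+j}$ is at least the mean of $g_k$ under that kernel and $\pi_k^{N+j}$. Hence $G_k^{N+j}\ge\langle q_k,r_k\rangle/H-V_k(o)$, and

$$\frac{\text{D-Regret}(K)}H\le\frac1H\sum_k\langle q^c_k-q_k,r_k\rangle+\sum_kG_k^{N+j}+\sum_k\big(V_k(o)-\mathbb E_{\pi_k}R_k\big).$$

By (12) and $\log(1+t)\ge t-t^2$, the middle sum is at most $\eta_NK+\log(2N)/\eta_N+2\sum_km_k$, where $\eta_N=\Theta(K^{-1/2})$. By Lemmas 4 and 5, both $\sum_km_k$ and the last sum are $\mathcal O(\lambda K+\bar{\mathcal I}/\lambda+1)$.

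Choose $\lambda$ and $j$ by Lemma 7. This bounds $\text{D-Regret}(K)/H$ by $\widetilde{\mathcal O}(\sqrt{KZ}+Z)$, where $Z=d^2H+(1+\bar P_T/H)\log(SA)$. The trivial bound $K$ removes the additive $Z$. ∎

## B Proofs

### B.1 Proof of Lemma 1

Let $\chi=\mathbf 1\{\tau\ne\tau'\}$ and $Z=R_k(\tau')-R_k(\tau)$. Condition on $\tau'$, with prefixes $x_h$ and actions $a_h$. For $b\ne a_h$, the probability that $Y=(x_h,b)$ is $\rho_k(x_h)\pi_k(b\mid x_h)$. Therefore

$$g_k(\tau')=\mathbb E\big[\chi\,(R_k(\tau')-Q_k(Y))\mid\tau'\big].$$

Given $\tau'$ and $Y$, the rest of $\tau$ uses fresh table entries, so it is a run of $\pi_k$ from $Y$. Put $\epsilon(Y)=Q_k(Y)-\mathbb E_{\pi_k}[R_k\mid Y]$, which lies in $[0,1]$ by optimism. On the event $\chi=1$,

$$R_k(\tau')-Q_k(Y)=\mathbb E[Z\mid\tau',Y]-\epsilon(Y).$$

Since $Z=0$ when $\chi=0$, taking expectations proves (a). Jensen's inequality, $(s-t)^2\le2s^2+2t^2$ and $\epsilon^2\le\epsilon$ prove (b).

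For (c), condition on the table. Let $X,X'$ be the returns of two runs of $\pi_k$, and $X''$ the return of a run of $\pi$. They are conditionally independent, so conditionally

$$\mathbb E(X-X')^2=2\operatorname{Var}X\le2\,\mathbb E(X-X'')^2.$$

Averaging over the table completes the proof. ∎

### B.2 Proof of Lemma 2

Write $\eta=\eta_i$, $u=u^i_k$ and $U=U_k^{\pi^i_k}[g_k]$. We show $e^u\le1+\eta U$ by backward induction. Equality holds at trajectories. At a pair $(x,a)$, let $\theta$ attain the maximum defining $u(x,a)$. Then

$$e^{u(x,a)}\le\mathbb P_\theta e^{u}\le1+\eta\,\mathbb P_\theta U\le1+\eta U(x,a).$$

At a node, both sides are averages under $\pi^i_k$. At the root this gives the first claim.

*Base regret.* Let $\Psi_k(\tau)=\sum_h\log(1/\pi^i_k(a_h\mid x_h))\in[0,H\log(A/\gamma)]$. Optimism gives $\mathbb E[u(x_{h+1})\mid x_h,a_h]\le u(x_h,a_h)$. Together with (8),

$$\mathbb E_{\pi^c_k}u(\tau)-u(o)\le\mathbb E_{\pi^c_k}\sum_h\big(u(x_h,a_h)-u(x_h)\big)\le\mathbb E_{\pi^c_k}[\Psi_k-\Psi_{k+1}]+H\log\frac1{1-\gamma}.$$

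Since $T\log\frac1{1-\gamma}\le1$, Lemma 6 yields

$$\sum_k\mathbb E_{\pi^c_k}\log(1+\eta g_k)\le\sum_k\log(1+\eta G^i_k)+H(1+\Lambda_T)\log(A/\gamma)+1 .$$

*Meta regret.* Every factor in (9) is at least $1/2$. Moreover,

$$\sum_j(W_{k+1,j}-W_{k,j})=\Big(\sum_j\eta_jW_{k,j}\Big)\Big(\sum_jp_{k,j}G^j_k-m_k\Big)\le0 .$$

Thus $W_{K+1,i}\le1$, that is, $\sum_k\log(1+\eta(G^i_k-m_k))\le\log N$. The logarithm is 2-Lipschitz on $[\frac12,\infty)$, so

$$\sum_k\log(1+\eta G^i_k)\le\log N+2\eta\sum_km_k.\tag{12}$$

Combine the two parts, use $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$, and divide by $\eta$. ∎

### B.3 Proof of Lemma 3

Fix $h$. Let $\mathrm{Hel}_j^2(\theta)$ be the squared Hellinger distance between $\mathbb P_\theta$ and $\mathbb P_h$ at $(s_{j,h},a_{j,h})$.

*Step 1: the confidence sets.* Apply Definition 1 to the indicators of the sets on which a coordinate of $\phi$ is positive or negative. This gives $\sum_{s'}\|\phi(s'\mid s,a)\|_2\le2d$.

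Let $\nu=1/(2dK^2)$, and let $\mathcal N\subseteq\Theta$ be a $\nu$-net of size at most $(1+4BdK^2)^d$. For $\theta'\in\mathcal N$ put $\tilde p=\mathbb P_{\theta'}+\nu\|\phi\|_2$. The added mass is at most $1/K^2$. So at $(s_{j,h},a_{j,h})$, subadditivity of the square root and Cauchy–Schwarz give

$$\sum_{s'}\sqrt{\tilde p\,\mathbb P_h}\le1-\tfrac12\mathrm{Hel}_j^2(\theta')+1/K.$$

Let $\zeta_j$ be the ratio $\tilde p/\mathbb P_h$ at the transition observed in episode $j$. Then $\prod_{j<k}\sqrt{\zeta_j}\exp(\frac12\mathrm{Hel}_j^2(\theta')-\frac1K)$ is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta$, for all $h$, $k\le K$ and $\theta'\in\mathcal N$,

$$\sum_{j<k}\big(\log\zeta_j+\mathrm{Hel}_j^2(\theta')\big)\le\beta-1 .$$

If $\theta\in\Theta$ is within $\nu$ of $\theta'$, then $\mathbb P_\theta\le\tilde p$. Also $\mathrm{Hel}^2_j(\theta)\le2\mathrm{Hel}_j^2(\theta')+2/K^2$, because squared Hellinger distance is at most $\ell_1$ distance. Hence every $\theta\in\Theta$ satisfies

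$$\ell_{k,h}(\theta)-\ell_{k,h}(\theta^*_h)+\frac12\sum_{j<k}\mathrm{Hel}_j^2(\theta)\le\beta .$$

By induction on $k$, $\theta_h^*\in\mathcal C_{k,h}$. Every $\theta\in\mathcal C_{k,h}$ then has $\ell_{k,h}(\theta)\ge\ell_{k,h}(\theta^*_h)-\beta$, so $\sum_{j<k}\mathrm{Hel}_j^2(\theta)\le4\beta$.

*Step 2: uncertainty at the visited pairs.* Take arbitrary $f_1,\dots,f_K:\mathcal S\to[0,1]$. Let $w_k$ and $\sigma_k^2$ be the width and variance of $f_k$ at $(k,h,s_{k,h},a_{k,h})$. Define

$$y_k=\frac{\phi_{f_k}(s_{k,h},a_{k,h})}{\sqrt{\sigma_k^2+w_k+1/T}},\qquad\Sigma_k=\frac{\mathbf I}{4B^2}+\sum_{j<k}y_jy_j^\top .$$

Let $\theta\in\mathcal C_{k,h}$ and $j<k$. By nesting, $z=|\langle\phi_{f_j}(s_{j,h},a_{j,h}),\theta-\theta^*_h\rangle|$ is at most $w_j$. Lemma 8 gives

$$\langle y_j,\theta-\theta^*_h\rangle^2\le\frac{z^2}{\sigma_j^2+z+1/T}\le4\,\mathrm{Hel}_j^2(\theta).$$

Therefore $\|\theta-\theta_h^*\|^2_{\Sigma_k}\le1+16\beta\le17\beta$. By Cauchy–Schwarz and Lemma 9, with $\|y_k\|_2^2\le T$,

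$$\sum_k\frac{w_k^2}{\sigma_k^2+w_k+1/T}\le17\beta\sum_k\min\{1,\|y_k\|^2_{\Sigma_k^{-1}}\}\le34\beta d\log(1+4B^2KT).$$

On the event of Step 1 this holds for all $f_1,\dots,f_K$. Hence the same bound holds for $\sum_kX_k$, where $X_k=I_{k,h}(s_{k,h},a_{k,h})$.

*Step 3: passing to expectations.* Let $\bar X_k$ be the conditional mean of $X_k$ given the earlier episodes. Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\mathbb E\exp(\sum_k(\bar X_k/2-X_k))\le1$. With probability at least $1-\delta$, for all $h$,

$$\sum_k\bar X_k\le2\sum_kX_k+2\log(H/\delta).$$

Definition 1 with $f\equiv1$ gives $B\ge1$, so $2\log(H/\delta)\le\beta d\log(1+4B^2KT)$. Summing over $h$ finishes the proof. ∎

### B.4 Proof of Lemma 4

Write $U=U^\pi_k[f]$, $c=\mathbb E_\pi[f\mid y]$ and $\epsilon=U(y)-c$. Expectations refer to a run of $\pi$ from $y$, and sums range over the remaining stages. Let $w_h$ and $\sigma_h^2$ be the width and variance of $U(x_h,a_h,\cdot)$. Put

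$$e_h=U(x_h,a_h)-\mathbb E[U(x_{h+1})\mid x_h,a_h].$$

Then $0\le e_h\le w_h$, and telescoping gives $\epsilon=\mathbb E\sum_he_h\ge0$.

Let $F=U-c\in[-1,1]$. We have

$$\sigma_h^2=\mathbb E[F(x_{h+1})^2\mid x_h,a_h]-(F(x_h,a_h)-e_h)^2\le\mathbb E[F(x_{h+1})^2\mid x_h,a_h]-F(x_h,a_h)^2+2e_h .$$

By Jensen's inequality, $F(x)^2\le\sum_a\pi(a\mid x)F(x,a)^2$. Telescoping again,

$$\mathbb E\sum_h\sigma_h^2\le\operatorname{Var}_\pi(f\mid y)+2\epsilon .$$

With $I=I_{k,h}(s_h,a_h)$, the definition of $I_{k,h}$ gives $w_h^2\le I(\sigma_h^2+1/T)+Iw_h$. Since $\lambda\le\frac12$,

$$w_h\le\sqrt{I(\sigma_h^2+1/T)}+I\le\frac\lambda2\sigma_h^2+\frac I\lambda+\frac1{2T}.$$

Summing over $h$,

$$\epsilon\le\frac\lambda2\operatorname{Var}_\pi(f\mid y)+\lambda\epsilon+\frac1\lambda\mathbb E_\pi[I_k\mid y]+\frac1{2K}.$$

Rearranging with $1-\lambda\ge\frac12$ proves the lemma. ∎

### B.5 Proof of Lemma 5

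We use the notation of Appendix B.1 and apply Lemma 4 to $R_k$ and $\pi_k$ from $Y$. On the event $\chi=1$,

$$\operatorname{Var}_{\pi_k}(R_k\mid Y)=\operatorname{Var}(Z\mid\tau',Y)\le\mathbb E[Z^2\mid\tau',Y].$$

Also $\mathbb E\big[\chi\,\mathbb E_{\pi_k}[I_k\mid Y]\big]=\mathbb E[\chi I_k(\tau)]\le\mathcal I_k$. This proves the bound on $\xi_k(\pi)$.

Next apply Lemma 4 to $(1+g_k)/2$ and $\pi^i_k$ from the root. By the first claim of Lemma 2,

$$G^i_k\le\mathbb E_{\pi^i_k}\Big[g_k+\frac\lambda2g_k^2+\frac4\lambda I_k\Big]+\frac2K .$$

Average with weights $p_{k,i}$ and apply Lemma 1(a, b) to the policy $\pi_k$:

$$\sum_ip_{k,i}G^i_k\le-\xi_k(\pi_k)+\lambda\big(v_k(\pi_k)+\xi_k(\pi_k)\big)+\frac{4\mathcal I_k}\lambda+\frac2K .$$

The terms in $\xi_k(\pi_k)$ have a nonpositive sum, and $v_k(\pi_k)\le2v_k(\pi)$ by Lemma 1(c). The resulting bound is nonnegative, so it also bounds $m_k$. ∎

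### B.6 Proof of Theorem 1

Work on $\mathcal E$, which does not involve the compared policies. Let $v=\sum_kv_k(\pi^c_k)\le K$ and $\xi=\sum_k\xi_k(\pi^c_k)$. For each $\eta=\eta_i\le\frac14$, Lemmas 1 and 2 give

$$\frac{\text{D-Regret}(K)}H\le2\eta v+(1+2\eta)\xi+\frac{\Xi_0}\eta+2\sum_km_k .$$

Lemma 5 with $\lambda=\eta$ gives $\xi\le\eta v+2\bar{\mathcal I}/\eta+1$ and $\sum_km_k\le2\eta v+4\bar{\mathcal I}/\eta+2$. Hence

$$\frac{\text{D-Regret}(K)}H\le8\eta v+\frac\Xi\eta+6 .$$

By Lemma 7 and $\Xi\ge6$, the best index $i$ makes the right side at most $9\sqrt{\Xi v}+9\Xi$. Finally, $\mathcal V_T=H^2v$ and $\Xi=\widetilde{\mathcal O}(H(d^2+(1+\Lambda_T)\log A))$. ∎

### B.7 Proof of Corollary 1

Write $\mathcal R=\text{D-Regret}(K)$.

*Part 1.* By (3), $\mathcal R\le\min\{HK,\ 9H\sqrt{\Xi K}+9H\Xi\}\le18H\sqrt{\Xi K}$.

*Part 2.* For $s,t\in[0,1]$ we have $(s-t)^2\le\min\{s+t,\,2-s-t\}$. So if $\mathcal R\ge0$, then $\mathcal V_T\le H(2L_T+\mathcal R)$. Substituting in Theorem 1 and solving for $\mathcal R$ gives $\mathcal R=\mathcal O(\sqrt{H\Xi L_T}+H\Xi)$.

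*Part 3.* Condition on the earlier episodes, which determine $\pi_k$ and $\pi^c_k$. Definition 2 makes $\pi^c_k$ optimal for the conditional mean of $r'_k$. The conditional expected regret for $r'_k$ therefore equals

$$\mathbb E_{\pi_k}\sum_h\Big(\max_a\bar Q^*_{k,h}(s_h,a)-\bar Q^*_{k,h}(s_h,a_h)\Big).$$

Every term is nonnegative, and the term at the first disagreement is at least $\Delta$. Accounting for corruption, $\mathbb E\mathcal R\ge\Delta\,\mathbb EM_T-2C$.

Evaluate $\Xi$ at the deterministic bound on $P_T$. The complement of $\mathcal E$ contributes at most $2\delta T=1$ to $\mathbb E\mathcal R$. By Theorem 1, (3) and Jensen's inequality,

$$\mathbb E\mathcal R\le9H\sqrt{\Xi\,(\mathbb E\mathcal R+2C)/\Delta}+10H\Xi .$$

Solving this inequality and using $\Delta\le H$ proves the claim. ∎

### B.8 Proof of Theorem 2

Let $L=\lfloor H/3\rfloor\ge\max\{2,H/4\}$ and $H'=H-2L\ge H/3$. We give one instance for each term of $D'$. In both, the comparator is optimal for the mean rewards, so every episode has nonnegative expected regret. The hidden parameters are drawn at random, and averaging yields a fixed choice with at least the same regret.

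**Instance 1: the term $(1+\Gamma)\log A$.** The state is the word of actions taken so far, and words of length $H$ are absorbing. The kernel is known. It is a linear mixture whose first feature is the kernel and whose other features are zero. Put

$$\varepsilon=\Delta/H',\qquad J=1+\lfloor\Gamma/10\rfloor\ge(1+\Gamma)/11,\qquad n_0=1+\Big\lfloor\frac{L\log A}{16\varepsilon^2}\Big\rfloor .$$

Divide time into $J$ phases of $n_0$ episodes. Stop at episode $K$, and extend the last phase if necessary.

Phase $j$ has a target word $\omega_j\in\mathcal A^{2L}$. Its first half is the *address* $1^t2^{L-t}$, where $t=(j-1)\bmod L$. Its second half is an independent uniform *key* in $\mathcal A^L$. In each episode $k$ of the phase, draw independent variables

$$X_k(\omega)\sim\mathrm{Ber}\big(\tfrac12+\varepsilon\mathbf 1\{\omega=\omega_j\}\big),\qquad\omega\in\mathcal A^{2L}.$$

At each stage $h>2L$, action 1 pays $X_k(\omega)$, where $\omega$ consists of the first $2L$ actions. All other rewards are zero.

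*The comparator.* Group the phases into batches of $L$, so that addresses within a batch are distinct.

- At stages $h\le L$, the comparator plays the $h$-th letter of the current address in every state.
- At stages $L<h\le2L$, it reads the address from the state. It plays the next letter of the key belonging to that address in the current batch, or action 1 if there is none.
- Afterwards it plays action 1.

It follows $\omega_j$, with gap $\varepsilon H'=\Delta$ in the first $2L$ stages and gap at least $\frac12$ later. A phase change within a batch alters a single stage and costs path length 2. A change of batch costs at most $2H$. Hence

$$P_T\le(2+2H/L)(J-1)\le10(J-1)\le\Gamma.$$

*The regret.* Consider an episode preceded by $n<n_0$ episodes of its phase, and condition on the other keys. Compare the data with the law in which all $X_k(\omega)$ of this phase are fair. The KL divergence is at most $4n\varepsilon^2\le\frac14L\log A$. By Lemma 10, the learner plays $\omega_j$ with probability at most $\frac14+\frac{\log2}{L\log A}\le\frac34$. The total expected regret is at least

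$$\frac\Delta4\min\{K,Jn_0\}=\Omega\Big(\min\Big\{K\Delta,\ \frac{H^3(1+\Gamma)\log A}\Delta\Big\}\Big).$$

**Instance 2: the dimension term.** Let $m=\min\{d-1,\lfloor\log_2A\rfloor\}\ge\min\{d,\log_2A\}-1$. If $m<12$, Instance 1 already proves the theorem, so assume $m\ge12$.

By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most an $e^{-m/8}$ fraction of the cube. Greedy packing therefore gives $\mathcal Z\subseteq\{\pm m^{-1/2}\}^m$ with $|\mathcal Z|\ge e^{m/8}$ and pairwise inner products at most $\frac12$. Assign each element of $\mathcal Z$ to one action $a$ as its vector $z_a$, and set $z_a=0$ for the remaining actions. Draw $\mu_1,\dots,\mu_L$ independently and uniformly from $\mathcal Z$. Let $\varepsilon=4\Delta/H'\le\frac14$.

The states are $s_1$ and triples $(j,h,y)$, with lane $j\in[L]$, stage $2\le h\le H+1$ and bit $y$.

- From $s_1$, the process moves to $(j,2,0)$ with $j$ uniform.
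- At a *coin state*, where $h=j+1$, the stage advances and the next bit is $\mathrm{Ber}(\frac12+\varepsilon\langle z_a,\mu_j\rangle)$.
- At other states, the stage advances and the bit is kept. States with $h=H+1$ are absorbing.

The reward is 0 at coin states and $\frac12\mathbf 1\{a=1\}+\frac y2\mathbf 1\{h>2L\}$ elsewhere. The comparator plays the action with $z_a=\mu_j$ at the coin state of lane $j$, and action 1 elsewhere. It has $P_T=0$. Its gap is at least $\varepsilon H'/4=\Delta$ at coin states and is $\frac12$ elsewhere.

*Linear mixture structure.* Let $\mathbb P^0$ be the kernel for $\varepsilon=0$. Let $\psi(s'\mid s,a)$ equal $z_a$ and $-z_a$ at the successors of a coin state with bits 1 and 0, respectively, and 0 otherwise. Take $\phi=(\mathbb P^0,\psi)/\sqrt2$ and $\theta^*_{j+1}=\sqrt2(1,\varepsilon\mu_j)$. At other stages take $\theta^*_h=\sqrt2(1,0)$, and pad all vectors with zeros to dimension $d$. Then $\|\phi_f\|_2\le1$ and $\|\theta_h^*\|_2\le2$.

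*Information about one lane.* Fix $j$, condition on the other lanes' parameters, and let $\vartheta=\varepsilon\mu_j$. Consider the first $n\ge1$ episodes. If episode $t$ uses lane $j$, let $z_t$ be the vector played at the coin state and $y_t$ the resulting bit. Otherwise set $z_t=0$ and $y_t=0$. Thus $\mathbb E\|z_t\|_2^2\le1/L$.

Let $\Pi$ be the projection onto the ball of radius $\varepsilon$, and let $\kappa=\varepsilon\sqrt{L/n}$. Define $\hat\vartheta_1=0$ and

$$\hat\vartheta_{t+1}=\Pi\big[\hat\vartheta_t+\kappa\,(y_t-\tfrac12-\langle z_t,\hat\vartheta_t\rangle)z_t\big].$$

For each value of $\mu_j$, expanding the square gives

$$\mathbb E\|\hat\vartheta_{t+1}-\vartheta\|_2^2\le\mathbb E\|\hat\vartheta_t-\vartheta\|_2^2-2\kappa\,\mathbb E\langle z_t,\hat\vartheta_t-\vartheta\rangle^2+\kappa^2/L .$$

Summing, $\sum_{t\le n}\mathbb E\langle z_t,\hat\vartheta_t-\vartheta\rangle^2\le\varepsilon\sqrt{n/L}$.

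Let $\mathbb Q$ be the law of the data when the bit in lane $j$ is instead drawn with mean $\frac12+\langle z_t,\hat\vartheta_t\rangle\in[\frac14,\frac34]$. This law does not depend on $\mu_j$. Use the chain rule and $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le\frac{(p-q)^2}{q(1-q)}$. The divergence from the true law to $\mathbb Q$ is then at most $6\varepsilon\sqrt{n/L}$, a bound that also holds for $n=0$.

*The regret.* The lane of episode $n+1$ is independent of the past and of the parameters. Suppose $n\le L(m/(192\varepsilon))^2$. By Lemma 10, the coin action in that episode is correct with probability at most

$$\frac{6\varepsilon\sqrt{n/L}+\log2}{m/8}\le\frac14+\frac12 .$$

The total expected regret is at least

$$\frac\Delta4\min\Big\{K,\ \frac{Lm^2}{(192\varepsilon)^2}\Big\}=\Omega\Big(\min\Big\{K\Delta,\ \frac{H^3m^2}\Delta\Big\}\Big).$$

Taking the harder of the two instances proves the theorem. ∎

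### B.9 Proof of Theorem 3

Lemmas 1, 3 and 4, and the bound on $\xi_k$ in Lemma 5, do not depend on how $\pi_k$ is chosen. Work on $\mathcal E$ and write $\alpha_h=\alpha_{k,h}(s_h,a_h)$. By (6),

$$\sum_h\alpha_h-g_k(\tau)=\sum_h\big(1-\rho_k(x_{h+1})\big)\big(Q_k(x_h,a_h)-V_k(x_{h+1})\big).$$

The factor $1-\rho_k(x_{h+1})\ge0$ is determined by $(x_h,a_h)$, so optimism makes the mean of the right side nonnegative. Lemma 1(a), Lemma 5 and (3) give

$$\frac{\text{D-Regret}(K)}H\le\sum_k\mathbb E_{\pi^c_k}\sum_h\alpha_h+\lambda M_T+\frac{2\bar{\mathcal I}}\lambda+1 .\tag{13}$$

Fix $(h,s)$. Since $\sum_a\pi_{k,h}(a\mid s)\alpha_{k,h}(s,a)=0$, the total weight $\sum_{i,a}W_{k,h}(s,i,a)$ starts at 1 and grows by exactly $1/K$ per episode. Hence $\Psi_{k,h}(s,a)=\log(2/W_{k,h}(s,i,a))$ lies in $[0,\log(2NAK)]$. The update gives $\log(1+\eta_i\alpha_{k,h})\le\Psi_{k,h}-\Psi_{k+1,h}$. By Lemma 6 at each stage,

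$$\sum_k\mathbb E_{\pi^c_k}\sum_h\alpha_h\le\eta_i\sum_k\mathbb E_{\pi^c_k}\sum_h\alpha_h^2+\frac{(H+\bar P_T)\log(2NAK)}{\eta_i}.$$

Since $Q_k\in[0,1]$, we have $\alpha_h^2\le|\alpha_h|\le1-\pi_{k,h}(a_h\mid s_h)\le1-\rho_k(\tau)$. The mean of $1-\rho_k(\tau)$ under $\pi^c_k$ is the probability of disagreement in episode $k$. So the first sum in (13) is at most

$$H\Big(\eta_iM_T+\frac{(1+\bar P_T/H)\log(2NAK)}{\eta_i}\Big).$$

Choose $i$ and $\lambda$ separately by Lemma 7, and use $\bar P_T\le HP_T$ in the additive term. This proves the bound. Parts 1 and 3 of Appendix B.7 use only a bound in terms of $M_T$, so they give the stated consequences. ∎

## C Supporting Lemmas

**Lemma 6.** *For distributions $q_1,\dots,q_K$ and functions $\Psi_1,\dots,\Psi_{K+1}$ with values in $[0,b]$,*

$$\sum_k\langle q_k,\Psi_k-\Psi_{k+1}\rangle\le b\Big(1+\sum_{k\ge2}\|q_k-q_{k-1}\|_1\Big).$$

*Proof.* The left side equals $\langle q_1,\Psi_1\rangle-\langle q_K,\Psi_{K+1}\rangle+\sum_{k\ge2}\langle q_k-q_{k-1},\Psi_k\rangle$. ∎

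**Lemma 7.** *For $0\le v\le K$ and $b\ge1$, $\min_{i\in[N]}(8\eta_iv+b/\eta_i)\le9\sqrt{bv}+8b$.*

*Proof.* If $v<2b$, take $\eta_1=\frac14$. Otherwise $\eta^*=\sqrt{b/(8v)}$ lies in $[\eta_N,\eta_1]$. Some $\eta_i$ then lies in $[\eta^*/2,\eta^*]$ and gives at most $3\sqrt{8bv}$. ∎

**Lemma 8.** *For distributions $p,q$ and $f:\mathcal S\to[0,1]$, let $z=|\mathbb E_pf-\mathbb E_qf|$ and $\sigma^2=\operatorname{Var}_qf$. Then $z^2\le4\,\mathrm{Hel}^2(p,q)(\sigma^2+z)$.*

*Proof.* Assume $z>0$ and let $t=\mathrm{Hel}(p,q)$. Integrate $f-\mathbb E_qf$ against $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$. Cauchy–Schwarz gives $z\le2\sigma t+t^2$. The ratio $z^2/(\sigma^2+z)$ increases with $z$, so it is at most $t^2(2\sigma+t)^2/(\sigma+t)^2\le4t^2$. ∎

**Lemma 9** (elliptical potential [29, Lemma 11])**.** *Let $y_1,\dots,y_K\in\mathbb R^d$ satisfy $\|y_k\|_2^2\le b$, and let $\Sigma_k=\lambda\mathbf I+\sum_{j<k}y_jy_j^\top$ with $\lambda>0$. Then*

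$$\sum_k\min\{1,\|y_k\|^2_{\Sigma_k^{-1}}\}\le2d\log\big(1+Kb/(d\lambda)\big).$$

**Lemma 10** (Fano's inequality [30])**.** *Let $\mu$ be uniform on a set of size $n\ge2$. Suppose the data have law $\mathbb P_\mu$ given $\mu$, and let $\mathbb Q$ be any law not depending on $\mu$. Then every randomized estimator equals $\mu$ with probability at most*

$$\frac{\max_\mu\mathrm{KL}(\mathbb P_\mu\|\mathbb Q)+\log2}{\log n}.$$
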